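\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Gsh}{\Gamma_{\mathrm{sh}}}
\newcommand{\Gind}{\Gamma_{\mathrm{ind}}}

\begin{document}

\title{The Price of Learning Per-Feature Dropout Rates in Fully Expressive Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive dropout methods for graph neural networks (GNNs) give each feature its own dropout rate and learn the rates from data. We study how many labels this costs. We consider $L$-layer message-passing networks of unrestricted width on graphs of maximum degree $\Delta\ge3$, with dropout on $d$ input channels. The network is trained to a global minimum of the squared dropout loss, and its output is averaged over masks. The benchmark is the test error that the best rates guarantee for every minimizer with $n$ labels. Up to any fixed additive error, a learner that does not know these rates can match the benchmark with $O(\Gamma n\log d)$ labels, on every graph and for every label distribution. If one mask is shared by all nodes, then $\Gamma=\lfloor\log_2 2\Delta\rfloor^{L}$. If nodes are masked independently, then $\Gamma=(\Delta-1)^{2L}$. For large $n$ and sufficiently many channels we prove worst-case lower bounds against all learners. They match up to a constant for independent masks, and up to a factor $1+o(1)$ in the base of the exponential for shared masks as $\Delta\to\infty$. Thus the price is logarithmic in the number of rates and exponential in depth. At fixed depth, sharing the mask reduces its dependence on the degree from polynomial to polylogarithmic. The results concern label complexity, and our learner is not computationally efficient.
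\end{abstract}

\section{Introduction}
Dropout~\cite{srivastava} and its graph variants~\cite{dropedge,grand,dropmessage} are standard regularizers for GNNs. Their effect depends on the dropout rate, which is usually found by grid search. Zhou, Liu and Zhao~\cite{flexidrop} observed that the best rate changes with the model and the data, and argued that different features deserve different rates. Their method, FlexiDrop, learns one rate per feature by adding a Rademacher complexity bound to the training loss.

That bound does not compare the learned rates with the best ones. With one rate per feature there can be more rates than labeled nodes, so the choice of rates can itself overfit. This raises the following question.

\begin{quote}
If the best per-feature rates would let a deep GNN learn a task from $n$ labels, how many labels are needed when those rates are unknown?
\end{quote}

We answer it for fully expressive networks. These are message-passing networks with sum or mean aggregation that are wide enough to represent every function that message passing can compute. Dropout acts on the input channels, and training reaches a global minimum of the squared dropout loss. As in~\cite{flexidrop}, the output is the expectation over masks. Test error is measured on a fresh node, and the rates are charged for the worst minimizer at that node.

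Two masking schemes appear in~\cite{flexidrop}. Its single-layer analysis masks the nodes independently, while its general model shares one mask among all nodes. Table~\ref{tab} shows that their prices are very different.

\begin{table}[h]
\centering
\caption{Factor by which the number of labels grows when the rates are unknown. Constants depend only on the accuracy. The lower bounds hold in the worst case, for large $n$ and $d\ge(4\Gamma n)^2$. Here $k=(1-o(1))\log_2\Delta$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Masks & Sufficient & Necessary\\
\midrule
Shared & $\lfloor\log_2 2\Delta\rfloor^{L}\log d$ & $k^{L}\log d$\\
Independent & $(\Delta-1)^{2L}\log d$ & $(\Delta-1)^{2L}\log d$\\
\bottomrule
\end{tabular}
\end{table}

Within this model, our contributions are the following.
\begin{itemize}
\item We prove an oracle inequality for all $d$ rates at once (Theorem~\ref{thm:upper}). It holds on every graph of maximum degree $\Delta$ and for every label distribution. It does not involve the width, the weight norms or the number of nodes. When the distribution of test nodes is known, the learner can also output a rate vector, at the cost of a constant factor in the error (Corollary~\ref{cor:rates}).
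\item We prove the lower bounds in Table~\ref{tab} (Theorem~\ref{thm:lower}). They apply to every learner and already hold on forests with noiseless labels. In particular, no choice of regularizer avoids the exponential dependence on depth.
\item We show that the higher price of independent masks comes with greater power. On some tasks, optimally tuned independent masks need fewer labels than optimally tuned shared masks, by a factor of order $(\Delta-1)^{2L}/\lfloor\log_2 2\Delta\rfloor^{L}$ (Corollary~\ref{cor:sep}).
\end{itemize}

\section{Related Work}
\paragraph{\textbf{Adaptive dropout}} Rates have been learned with auxiliary networks~\cite{ba}, with variational objectives~\cite{kingma,concrete} and with Rademacher penalties~\cite{zhai,flexidrop}. For linear regression, LeJeune et al.~\cite{lejeune} identify such schemes with sparsity-inducing penalties. Capacity bounds for dropout networks at given rates appear in~\cite{gao,arora}. These works do not bound the cost of competing with the best per-feature rates.

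\paragraph{\textbf{The cost of tuning}} In linear least squares, dropout is a ridge penalty. Bellec and Yang~\cite{bellec} show that one ridge parameter can be tuned with constant regret. Ignatiadis and Lolas~\cite{sigmaridge} tune a fixed number of group penalties optimally in a random-effects limit. Recent work bounds the pseudo-dimension of tuning several hyperparameters for structured losses~\cite{le,nguyen}. A logarithmic dependence on the number of irrelevant features is classical in feature selection~\cite{ng}. We know of no earlier result on how this cost depends on message passing.

\paragraph{\textbf{Expressive GNNs}} Message-passing networks compute functions of Weisfeiler--Leman colors, and wide networks compute all such functions on a finite set of inputs~\cite{xu,morris}. Morris et al.~\cite{wlvc} relate the VC dimension to the number of colors. An unconstrained model trained on masked inputs learns a conditional mean for each mask~\cite{covert}, so its average over masks is a random subspace ensemble~\cite{ho}.

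\paragraph{\textbf{Tools}} Our upper bounds use the argument behind Bondy's theorem~\cite{bondy}. They also use the halving argument that isolates one of $s$ vectors with $\log_2s$ coordinates, familiar from population recovery~\cite{wy}. The lower bound for shared masks nests a parity gadget in the style of Cai, F\"urer and Immerman~\cite{cfi}. The one for independent masks iterates the classical union bound for perfect matchings~\cite{er}.

\section{Theoretical Analysis}
This section recalls one fact about Rademacher complexity and then defines the benchmark. Throughout, $C$ denotes an absolute constant.

\subsection{Rademacher complexity}
Let $\mathcal D$ be a distribution of pairs $(u,y)$, where $u$ lies in a finite set $\mathcal V$ and $y\in\{-1,1\}$. Write
\[
\theta(u)=\E[y\mid u],\qquad \|g\|^2=\E\,g(u)^2 .
\]
The excess squared loss of a predictor $g$ is $\|g-\theta\|^2$.

\begin{lemma}\label{lem:erm}
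Let $\mathcal H$ be a finite set of functions from $\mathcal V$ to $[-1,1]$. Let $\hat g$ minimize the empirical squared loss over $\conv\,\mathcal H$ on $n'$ independent samples. Then
\[
\E\|\hat g-\theta\|^2\le\min_{g\in\conv\,\mathcal H}\|g-\theta\|^2+8\sqrt{\frac{2\log|\mathcal H|}{n'}} .
\]
\end{lemma}
\begin{proof}
The expected excess risk of an empirical minimizer is at most twice the Rademacher complexity of the loss class. The loss is $4$-Lipschitz on $[-1,1]$, so the contraction lemma applies. Taking the convex hull does not change the complexity, and Massart's lemma bounds that of $\mathcal H$ by $\sqrt{2\log|\mathcal H|/n'}$. See~\cite[Ch.~26]{ssbd}.
\end{proof}

\subsection{Dropout in expressive networks}
\textbf{Setup.} Let $\mathcal V$ be the node set of a finite undirected graph of maximum degree at most $\Delta\ge3$, and let $L\ge1$. Node $u$ has neighbors $\mathcal N(u)$ and a feature vector $x_u$ with $d$ channels and arbitrary values. The learner knows the graph and the features, and receives independent samples $(u_i,y_i)$ from $\mathcal D$.

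A \emph{mask} is a set $S\subseteq[d]$ of retained channels. The masked vector $x^S$ agrees with $x$ on $S$ and holds a reserved symbol elsewhere, so it determines $S$. This is ordinary zeroing when feature values are encoded by nonzero numbers.

Given $\bp\in[0,1]^d$, let $\pi$ be the law of the mask that retains each channel $j$ independently with probability $p_j$. A configuration $r=(r_u)_{u\in\mathcal V}$ gives a mask to every node. We study two schemes:
\begin{itemize}
\item \emph{shared masks}, where every $r_u$ equals one $S\sim\pi$;
\item \emph{independent masks}, where the $r_u\sim\pi$ are independent.
\end{itemize}

Define colors by $\chi^{(0)}(u;r)=x_u^{r_u}$ and
\begin{align*}
M^{(l)}(u;r)&=\alpha_u\sum_{v\in\mathcal N(u)}\delta_{\chi^{(l)}(v;r)},\\
\chi^{(l+1)}(u;r)&=\big(\chi^{(l)}(u;r),\,M^{(l)}(u;r)\big).
\end{align*}
Here $\delta_\chi$ is a point mass. We take $\alpha_u=1$ for sum aggregation and $\alpha_u=1/|\mathcal N(u)|$ for mean aggregation, and an empty sum is the zero measure. All results hold for both choices.

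Write $\chi=\chi^{(L)}$, and let $\mathcal B(u)$ be the ball of radius $L$ around $u$. Induction on $l$ gives two facts.
\begin{enumerate}
\item[(F1)] The color $\chi(u;r)$ depends on $r$ only through the masked vectors in $\mathcal B(u)$. It determines the set of these vectors.
\item[(F2)] Applying a map to all masked vectors induces a map on the colors of each round. If the first map is injective, so is the second.
\end{enumerate}

Consider an $L$-layer network that updates each node from its own state and the aggregate of its neighbors' states. Its output at $u$ is a function of $\chi(u;r)$. Conversely, only finitely many colors occur, so a wide enough network can encode them one-hot in each layer and realize any such function. A \emph{fully expressive network} is therefore an arbitrary function $f$ from colors to $[-1,1]$.

\textbf{Training.} On $n$ labeled nodes, dropout training minimizes
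\[
\sum_{i=1}^n\E_r\big(f(\chi(u_i;r))-y_i\big)^2 ,
\]
and the output at a node $u$ is $\bar f(u)=\E_rf(\chi(u;r))$.

Put $K_i(\chi)=\PP_r(\chi(u_i;r)=\chi)$. Call a color \emph{seen} if $K_i(\chi)>0$ for some $i$. The objective separates over colors. So $f$ is a minimizer exactly when, on every seen color, it equals
\begin{equation}\label{eq:f}
f^*(\chi)=\frac{\sum_iK_i(\chi)\,y_i}{\sum_iK_i(\chi)} .
\end{equation}
Define
\begin{align*}
\mu_\bp(u)&=\E_r\big[f^*(\chi(u;r))\,\mathbf 1\{\chi(u;r)\text{ is seen}\}\big],\\
\nu_\bp(u)&=\PP_r\big(\chi(u;r)\text{ is not seen}\big).
\end{align*}
As $f$ ranges over the minimizers, $\bar f(u)$ ranges over the interval with center $\mu_\bp(u)$ and radius $\nu_\bp(u)$.

\begin{definition}
The \emph{guaranteed error} of the rates $\bp$ is
\[
\err(\bp)=\big\|\,|\mu_\bp-\theta|+\nu_\bp\big\|^2 .
\]
The \emph{benchmark} is $\OPT_n=\inf_\bp\E\,\err(\bp)$, where the expectation is over the $n$ labeled nodes.
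\end{definition}

Thus $\err(\bp)$ charges each test node for its worst minimizer. It is close to two other natural quantities.
\begin{itemize}
\item It is at most twice the error of the worst single minimizer. Indeed, the outputs $\mu_\bp\pm\nu_\bp$ have average error $\|\mu_\bp-\theta\|^2+\|\nu_\bp\|^2$.
\item For noiseless labels, it is at most four times the error of the minimizer that outputs $0$ on unseen colors. Indeed, $|\mu_\bp|\le1-\nu_\bp$ and $|\theta|=1$ give $\nu_\bp\le|\mu_\bp-\theta|$.
\end{itemize}

\section{Learning the Dropout Rates}
\subsection{Upper bound on the number of labels}
Define
\[
\Gsh=\lfloor\log_2 2\Delta\rfloor^{L},\qquad \Gind=(\Delta-1)^{2L}.
\]

\begin{theorem}\label{thm:upper}
Let $\Gamma=\Gsh$ for shared masks and $\Gamma=\Gind$ for independent masks. Let $n\ge1$, $\delta\in(0,1)$ and
\[
n'\ge C\,\delta^{-2}\,\Gamma n\log(2d/\delta).
\]
For every graph of maximum degree at most $\Delta$ and all features, there is a learner that uses $n+n'$ labels and, for every $\mathcal D$, returns $\hat g$ with
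\[
\E\|\hat g-\theta\|^2\le\OPT_n+\delta .
\]
\end{theorem}

The proof fixes the first $n$ labels and shows that every choice of rates is imitated by a mixture of predictors from one small class. It needs three lemmas. The first shows that few channels suffice to tell two nodes apart. Write $\chi_S^{(l)}(u)$ and $M_S^{(l)}(u)$ for the color and the measure under the shared mask $S$. By (F2), $\chi_T^{(l)}$ is a function of $\chi_S^{(l)}$ whenever $T\subseteq S$.

\begin{lemma}\label{lem:cert}
Let $\lambda=\lfloor\log_2 2\Delta\rfloor$ and $l\ge0$.
\begin{enumerate}
\item[(a)] If $\chi_S^{(l)}(u)\ne\chi_S^{(l)}(u')$, then $\chi_T^{(l)}(u)\ne\chi_T^{(l)}(u')$ for some $T\subseteq S$ with $|T|\le\lambda^l$.
\item[(b)] For every nonempty $U\subseteq\mathcal V$ there is $T\subseteq S$ with $|T|\le\lambda^l(|U|-1)$ such that $\chi_T^{(l)}$ and $\chi_S^{(l)}$ induce the same partition of $U$.
\end{enumerate}
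\end{lemma}
\begin{proof}
We prove (a) by induction. For $l=0$ one channel suffices. Suppose that $u$ and $u'$ differ in round $l+1$. If they already differ in round $l$, the induction hypothesis applies. Otherwise the signed measure
\[
\xi=M_S^{(l)}(u)-M_S^{(l)}(u')
\]
is nonzero, and its support has at most $2\Delta$ colors.

For $T\subseteq S$, call two colors of the support $T$-equivalent if they have the same image under the mask $T$. We maintain a set $T$ and a nonempty union $Z$ of $T$-equivalence classes. Initially $T=\emptyset$ and $Z$ is the whole support.

While $|Z|\ge2$, choose two colors in $Z$ and add to $T$ at most $\lambda^l$ channels of $S$ that separate them. Now $Z$ consists of at least two classes. Replace it by the smallest one.

Each step at least halves $|Z|$. After at most $\lambda$ steps, a single color $\chi_0$ forms a class by itself. The image of $\xi$ under the mask $T$ is $M_T^{(l)}(u)-M_T^{(l)}(u')$, and it gives mass $\xi(\chi_0)\ne0$ to the image of $\chi_0$. So $T$ separates $u$ from $u'$ in round $l+1$, and $|T|\le\lambda^{l+1}$.

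For (b), start from $T=\emptyset$. While some pair in $U$ is separated by $S$ but not by $T$, add the channels given by (a). Each addition increases the number of classes in $U$, so there are at most $|U|-1$ additions.
\end{proof}

In the next two lemmas the labeled nodes $(u_i,y_i)_{i\le n}$ are fixed. The class $\mathcal H$ consists of functions from $\mathcal V$ to $[-1,1]$. It depends on these labeled nodes but not on $\bp$.

\begin{lemma}\label{lem:shared}
For shared masks there is a class $\mathcal H$ with $\log|\mathcal H|\le\Gsh\,n\log(d+1)$ such that, for every $\bp$, some $g\in\conv\,\mathcal H$ satisfies $|g-\mu_\bp|\le\nu_\bp$ at every node.
\end{lemma}
\begin{proof}
For a mask $T$, let $h_T(u)$ be the average of $y_i$ over the indices $i$ with $\chi_T(u_i)=\chi_T(u)$. Let $h_T(u)=0$ if there are none. Put
\[
\mathcal H=\{h_T:|T|\le\Gsh\,n\}.
\]
For each $S$, let $T(S)$ be given by Lemma~\ref{lem:cert}(b) with $l=L$ and $U=\{u_1,\dots,u_n\}$.

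Let $\pi(S)>0$. A color determines its mask, so
\[
K_i(\chi_S(u))=\pi(S)\,\mathbf 1\{\chi_S(u_i)=\chi_S(u)\}.
\]
If $\chi_S(u)$ is seen, it equals some $\chi_S(u_i)$. The labeled nodes that share a color with $u$ are then the same under $T(S)$ as under $S$. Hence $h_{T(S)}(u)=f^*(\chi_S(u))$. If $\chi_S(u)$ is not seen, we still have $|h_{T(S)}(u)|\le1$. Take $g=\E_{S\sim\pi}h_{T(S)}$.
\end{proof}

\begin{lemma}\label{lem:indep}
For independent masks and $\tau\in(0,1)$ there is a class $\mathcal H$ with $\log|\mathcal H|\le C\,\Gind\,n\log(2d/\tau)$ such that, for every $\bp$, some $g\in\conv\,\mathcal H$ satisfies $|g-\mu_\bp|\le\nu_\bp+3\tau$ at every node.
\end{lemma}
\begin{proof}
Every ball has at most $m=3(\Delta-1)^L$ nodes. Fix an ordering of each ball, and put $U=\bigcup_i\mathcal B(u_i)$, so that $|U|\le nm$.

Draw independent masks $S_1,\dots,S_m\sim\pi$. For a test node $u$, give $S_s$ to the $s$-th node of $\mathcal B(u)$, and let $\chi_u$ be the resulting color of $u$. It has the law of $\chi(u;r)$. The same $m$ masks serve all test nodes.

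\emph{A short description of the masks.} For each $s\in[m]$ we record three items:
\begin{enumerate}
\item the least index $e(s)$ with $S_{e(s)}=S_s$;
\item a set $T_s\subseteq S_s$ of at most $nm$ channels such that two nodes of $U$ agree on $T_s$ exactly when they agree on $S_s$;
\item the integer $z_s=\lceil(m/\tau)\log(1/\pi(S_s))\rceil$.
\end{enumerate}
The set $T_s$ exists by Lemma~\ref{lem:cert}(b) with $l=0$.

Call the draw \emph{regular} if $\pi(S_s)\ge\tau2^{-d}/m$ for all $s$. There are only $2^d$ masks, so this holds with probability at least $1-\tau$. For a regular draw,
\[
0\le z_s\le z_{\max}:=1+(m/\tau)\big(d+\log(m/\tau)\big).
\]
The number of descriptions in these ranges is at most
\[
\big(m\,(d+1)^{nm}(1+z_{\max})\big)^m ,
\]
and its logarithm is at most $Cnm^2\log(2d/\tau)$.

\emph{The predictor attached to a description.} Let $J=\{e(s):s\in[m]\}$. When a node $v$ is given an index $s\in J$, its \emph{true symbol} is $x_v^{S_s}$ and its \emph{short symbol} is $(s,x_v^{T_s})$. The $s$-th node of $\mathcal B(u)$ is given the index $e(s)$.

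For a map $\sigma:\mathcal B(u_i)\to J$, let $I_i(\sigma,u)$ indicate that $u_i$, with the indices $\sigma$, has the same color as $u$ when colors are computed from short symbols. Define
\[
\tilde K_i(u)=\sum_{\sigma:\mathcal B(u_i)\to J}I_i(\sigma,u)\prod_{v\in\mathcal B(u_i)}e^{-\tau z_{\sigma(v)}/m}.
\]
Let $h(u)=\sum_i\tilde K_i(u)y_i/\sum_i\tilde K_i(u)$, with $h(u)=0$ if the denominator vanishes. This function depends only on the description. Let $\mathcal H$ consist of all these functions and the zero function.

\emph{Accuracy.} Suppose that $\chi_u$ is seen. By (F1), every true symbol in $\mathcal B(u)$ belongs to
\[
\Sigma=\{x_v^{S_s}:v\in U,\ s\in J\}.
\]
By the choice of the sets $T_s$, the map from true symbols to short symbols is well defined and injective on $\Sigma$. By (F2), $I_i(\sigma,u)$ therefore also indicates equality of the colors computed from true symbols.

By (F1) again, a configuration that gives $u_i$ the color $\chi_u$ uses only the masks $S_s$, $s\in J$, on $\mathcal B(u_i)$. These masks are distinct, so
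\[
K_i(\chi_u)=\sum_{\sigma:\mathcal B(u_i)\to J}I_i(\sigma,u)\prod_{v\in\mathcal B(u_i)}\pi(S_{\sigma(v)}).
\]
Each product has at most $m$ factors. It follows that
\[
e^{-\tau}K_i(\chi_u)\le\tilde K_i(u)\le K_i(\chi_u).
\]
Comparing with~\eqref{eq:f} gives $|h(u)-f^*(\chi_u)|\le e^\tau-1\le2\tau$.

Use $h=0$ for draws that are not regular, and let $g=\E h$. In the difference $|g(u)-\mu_\bp(u)|$, unseen colors contribute at most $\nu_\bp(u)$. Seen colors contribute at most $2\tau$ on regular draws and at most $\tau$ on the other draws.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Build $\mathcal H$ from the first $n$ labels, using Lemma~\ref{lem:shared} or Lemma~\ref{lem:indep} with $\tau=\delta/24$. Let $\hat g$ be the least-squares fit over $\conv\,\mathcal H$ on the other $n'$ labels.

Condition on the first $n$ labels and fix $\bp$. The function $g$ given by the lemma satisfies
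\[
|g-\theta|\le|\mu_\bp-\theta|+\nu_\bp+3\tau .
\]
Since also $|g-\theta|\le2$, we get $\|g-\theta\|^2\le\err(\bp)+12\tau$. By Lemma~\ref{lem:erm}, the conditional expected error of $\hat g$ is at most
\[
\err(\bp)+\frac\delta2+8\sqrt{\frac{2\log|\mathcal H|}{n'}}\le\err(\bp)+\delta
\]
when the constant in the theorem is large enough. Take the expectation and then the infimum over $\bp$.
\end{proof}

\subsection{Selecting the rates}
The predictor $\hat g$ is an ensemble, and it need not correspond to any rate vector. Unlabeled nodes can be used to convert it into one.

\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:upper}, suppose that the marginal law of $u$ is known. From the same labels one can select rates $\hat\bp$ with
\[
\E\,\err(\hat\bp)\le16(\OPT_n+\delta),
\]
where the dropout network is trained on the first $n$ labels.
\end{corollary}
\begin{proof}
Put $\Phi(\bp,g)=\|\,|\mu_\bp-g|+\nu_\bp\|$. This is $1$-Lipschitz in $g$, and $\Phi(\bp,\theta)^2=\err(\bp)$. Choose $\hat\bp$ to minimize $\Phi(\cdot,\hat g)$ to within $\sqrt\delta$. For every $\bp$,
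\[
\Phi(\hat\bp,\theta)\le\Phi(\bp,\theta)+2\|\hat g-\theta\|+\sqrt\delta .
\]
Take $L^2$ norms over the sample and the infimum over $\bp$. By Theorem~\ref{thm:upper}, the result is at most $4\sqrt{\OPT_n+\delta}$.
\end{proof}

\section{Lower Bounds}
Let $k$ be the largest integer with $k2^{k-1}<\Delta$. For $\Delta\ge5$ we have $k>\log_2\Delta-\log_2\log_2\Delta$. So $k^L$ and $\Gsh$ have asymptotically equal bases, and they agree up to a constant factor when $L=O(\log\Delta/\log\log\Delta)$.

\begin{theorem}\label{thm:lower}
For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,n_\varepsilon>0$ with the following property. Let $\Gamma=k^L$ for shared masks and $\Gamma=\Gind$ for independent masks. Let $n\ge n_\varepsilon$ and $d\ge4\Gamma n$. Then there are a forest of maximum degree at most $\Delta$ with $d$ channels, a distribution on its nodes, and a family of noiseless labelings $\theta$ such that:
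\begin{enumerate}
\item[(i)] $\OPT_n\le\varepsilon$ for every labeling in the family;
\item[(ii)] every learner that receives at most
\[
c_\varepsilon\,\Gamma n\log\frac{d}{\Gamma n}
\]
labels has $\E\|\hat g-\theta\|^2\ge1/4$ for some labeling in the family, even if it knows the node distribution and the family.
\end{enumerate}
\end{theorem}

For $d\ge(4\Gamma n)^2$ the logarithm is at least $\frac12\log d$, which gives Table~\ref{tab}. For $d=4\Gamma n$ the bound is of order $d$, so a constant fraction of a label is needed for every rate.

Both constructions use
\[
\ell=\Big\lfloor\log_2\frac d{2\Gamma n}\Big\rfloor\ge\frac13\log_2\frac d{\Gamma n}.
\]
They need at most $1+\Gamma n2^\ell\le d$ channels. All feature entries that we do not specify equal $0$, which differs from the reserved symbol.

Each construction has a set $Q$ of equally likely \emph{query} nodes with total probability at least $1/2$. The family contains every labeling of $Q$, and all other labels are fixed.

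Draw the labeling of $Q$ uniformly. A learner with at most $|Q|/2$ labels misses at least half of the queries, and its expected squared error at a missed query is at least $1$. Its expected error is therefore at least $1/4$. So it suffices to prove (i) for a construction with $|Q|\ge c\,\Gamma n\ell$, where $c>0$ depends only on $\varepsilon$.

\subsection{Shared masks}
The idea is to build trees that reveal the parity of $k^L$ retained bits and nothing else. A choice of channels can then encode many labels while creating only two colors.

\begin{proof}[Proof of Theorem~\ref{thm:lower} for shared masks]
The forest has $D=\lfloor\varepsilon n/3\rfloor$ parts. Each part owns $k^L$ \emph{slots}, indexed by $[k]^L$. Each slot consists of $2^\ell$ channels, indexed by $j\in\{0,1\}^\ell$. One further channel, the \emph{marker}, records the part and the depth of each node.

\emph{The trees.} Fix a part and a bit vector $z$ indexed by its channels. For $1\le h\le L$ and a prefix $\iota\in[k]^{L-h}$ we define a forest $F_\iota(z)$. It has one tree for each $w\in\{0,1\}^k$ of even weight.

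Let $z^w$ be obtained from $z$ by flipping all channels of the slot $(\iota,a,1,\dots,1)$ for each $a$ with $w_a=1$. The tree of $w$ is defined as follows.
\begin{itemize}
\item If $h=1$, it is a single leaf. The leaf carries $1+z^w$ on the channels of the $k$ slots with prefix $\iota$.
\item If $h\ge2$, it is a root whose subtrees are all the trees of $F_{\iota1}(z^w),\dots,F_{\iota k}(z^w)$.
\end{itemize}
Let $T(z)$ be a new root placed above $F_\emptyset(z)$. This tree has height $L$ and maximum degree at most $k2^{k-1}+1\le\Delta$.

\emph{What a mask reveals.} Fix a mask that retains the marker and exactly one channel of every slot. For a prefix $\iota$, let $\beta_\iota(z)$ be the parity of $z$ over the retained channels of the slots with that prefix. Define the \emph{type} of a masked tree recursively, as the masked vector of its root together with the set of types of its subtrees.

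We claim that the masked forest $F_\iota(z)$ is determined up to isomorphism by $\beta_\iota(z)$, and that the type of any one of its trees determines $\beta_\iota(z)$.

To see this, note that as $w$ ranges over the even vectors,
\[
\gamma=\big(\beta_{\iota1}(z^w),\dots,\beta_{\iota k}(z^w)\big)
\]
ranges over all vectors of parity $\beta_\iota(z)$, once each. It is thus enough to show that $\gamma$ determines the masked tree of $w$, and that the type of this tree determines $\gamma$.

For $h=1$ the leaf displays $\gamma$. For $h\ge2$, the induction hypothesis shows that $\gamma$ determines the tree. Conversely, the subtrees that come from $F_{\iota a}$ are recognized by the channels on which their leaves are nonzero. By induction, the type of any one of them determines $\gamma_a$. This proves the claim.

The marker distinguishes children from parents. So, by induction on $l$, the round-$l$ color of a node at depth $L-l$ determines the type of its subtree. Hence the roots of two trees $T(z)$ and $T(z')$ have the same color exactly when they lie in the same part and $\beta_\emptyset(z)=\beta_\emptyset(z')$.

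\emph{The queries.} Each part has one query for each pair $(t,a)\in[k]^L\times[\ell]$. It is the root of its own tree $T(z)$. Here $z$ equals $j_a$ on channel $j$ of slot $t$ and vanishes on the other slots. The node distribution is uniform on the queries, and $|Q|=Dk^L\ell$.

In each part, write the labeling as $\theta(t,a)=(-1)^{\omega_{t,a}}$. Retain the marker, and retain channel $(\omega_{t,1},\dots,\omega_{t,\ell})$ of each slot $t$. Drop all other channels. The parity of query $(t,a)$ is then $\omega_{t,a}$.

So the queries have at most $2D$ colors, and the label is constant on each. A query contributes $0$ to the guaranteed error if its color is seen, and $4$ otherwise. If the colors have probabilities $q_\chi$, then
\[
\OPT_n\le4\sum_\chi q_\chi(1-q_\chi)^n\le\frac{8D}{en}\le\varepsilon .\qedhere
\]
\end{proof}

These rates are all $0$ or $1$, so the construction also applies to independent masks. It remains valid when $k$ is replaced by $1$.

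\subsection{Independent masks}
Consider trees with $m$ leaves. A channel retained with probability about $1/m$ is visible at only a few leaves, and one visible entry can identify the label. The obstacle is that the rest of the masked tree must also match a training example. We show that automorphisms of the tree can arrange this, even when order $m^2$ such channels are in use.

\begin{lemma}\label{lem:auto}
Consider a rooted tree in which all leaves have the same depth and all nodes of a given depth have the same number of children. Suppose that every inner node other than the root has at least two children. Let each ordered pair of leaves be \emph{blocked} independently, with probability at most $q\le1/32$. Fix two leaves $v_0$ and $v_1$. With probability at least $1-9q$, there is a root-preserving automorphism $\phi$ such that $\phi(v_0)=v_1$ and no pair $(v,\phi(v))$ is blocked.
\end{lemma}
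\begin{proof}
Take a bipartite graph with $b\ge1$ nodes on each side, whose edges are missing independently with probability at most $\zeta\le1/4$. Suppose that it has no perfect matching. By Hall's theorem there are $s,t\ge1$ with $s+t=b+1$ and an $s\times t$ rectangle with no edges. Since $st\ge b$ and there are at most $4^b$ rectangles, this has probability at most $(4\zeta)^b$.

Call an ordered pair of proper subtrees of height $h$ \emph{good} if some isomorphism between them avoids all blocked pairs. For $h\ge1$, the pair is good exactly when the good pairs of child subtrees contain a perfect matching. Different pairs of child subtrees involve disjoint pairs of leaves, so they are independent. By induction, a pair of height $h$ fails to be good with probability at most $\zeta_h=q2^{-h}$, because $(4\zeta_{h-1})^2\le\zeta_h$.

Now map the path from the root to $v_0$ onto the path from the root to $v_1$. The pair $(v_0,v_1)$ is blocked with probability at most $q$. At each height $h$, the siblings of the two path nodes must be matched by good pairs. If there are any siblings, this fails with probability at most $4\zeta_h$. The total is at most $q+4\sum_{h\ge0}\zeta_h=9q$.
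\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for independent masks]
Put
\[
b=\Delta-1,\quad \eta=\frac\varepsilon{16},\quad A=\log\frac1\eta,\quad B_0=\Big\lceil\frac{A^2}\eta\Big\rceil .
\]
If $b^L<36AB_0/\eta$, then $\Gind$ is bounded in terms of $\varepsilon$, and the previous construction with $k=1$ suffices. Assume from now on that $b^L\ge36AB_0/\eta$.

\emph{The tree.} Let $h\in[L]$ be minimal with $b^h\ge B_0$. Put $s=\lceil B_0/b^{h-1}\rceil\le b$ and $b'=\lfloor b/s\rfloor$. Take a tree of height $L$ in which each node at depth $h-1$ has $s$ sets of $b'$ children, and every other inner node has $b$ children.

A \emph{block} consists of a node at depth $h-1$, one of its $s$ sets of children, and their descendants. The number of blocks is $B=sb^{h-1}\in[B_0,2B_0]$. Each block has
\[
m_0=b'b^{L-h}\ge\frac{b^L}{4B_0}\ge\frac{9A}\eta
\]
leaves. Root-preserving automorphisms of the blocks combine into an automorphism of the whole tree. Number the leaves of every block by \emph{addresses} in $[m_0]$.

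\emph{The features.} There are $D=\lfloor n/(4A)\rfloor$ parts. Each part owns $G=\gamma m_0$ \emph{groups} of channels, where
\[
\gamma=\Big\lfloor\frac{\eta m_0}{9A}\Big\rfloor\ge1 .
\]
Note that $G\le m_0^2\le\Gind$. Group $g$ has channels $(g,j)$ for $j\in\{-1,1\}^\ell$. It also has an address $\mathrm{ad}(g)$, and each address belongs to $\gamma$ groups of the part.

Each part contains the following copies of the tree.
\begin{itemize}
\item There are two \emph{prototypes}, whose roots have the fixed labels $\sigma=\pm1$. In prototype $\sigma$, a leaf has the value $\sigma$ on all channels of the groups that share its address.
\item There is one query for each $(g,a)\in[G]\times[\ell]$. Every leaf of its tree has the value $j_a$ on channel $(g,j)$, for each $j$.
\end{itemize}
Half of the node distribution is uniform on the $2D$ prototype roots, and half is uniform on the query roots. We have
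\[
|Q|=D\gamma m_0\ell\ge c\,\Gind\,n\ell
\]
for a constant $c>0$ that depends only on $\varepsilon$.

\emph{The rates.} Given a labeling, put $\omega_g=(\theta(g,1),\dots,\theta(g,\ell))$ for each group $g$. Retain channel $(g,\omega_g)$ with probability $\rho=A/(Bm_0)$, and drop all other channels.

On the channels that can be retained, every nonzero entry of a tree equals the label of its root. By (F1) and~\eqref{eq:f}, a seen color that contains a visible entry $\sigma\ne0$ has $f^*=\sigma$.

Say that a root \emph{succeeds} if its masked tree has a visible nonzero entry and its color is seen. If it fails with conditional probability $P$ given the training set, its guaranteed error is at most $(2P)^2\le4P$. It remains to show that each root fails with probability at most $4\eta$ over the training set and the masks.

\emph{Prototypes.} A given prototype is absent from the training set with probability at most $e^{-n/(4D)}\le\eta$. It shows no nonzero entry with probability
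\[
(1-\rho)^{BG}\le e^{-A\gamma}\le\eta .
\]
Otherwise it succeeds.

\emph{Queries.} Fix a query $(g,a)$ with label $\sigma$. Prototype $\sigma$ of its part is in the training set except with probability $\eta$.

Call a leaf of the query \emph{active} if it retains channel $(g,\omega_g)$. There is no active leaf with probability at most $e^{-A}=\eta$. Some block has two active leaves with probability at most
\[
\frac{B(m_0\rho)^2}2=\frac{A^2}{2B}\le\eta .
\]
Condition on an active set that avoids both events.

For leaves $v,v'$ of one block, declare $(v,v')$ blocked if $v$ retains a channel of a group $g'\ne g$ of this part whose address is that of $v'$. These events involve disjoint mask bits. So they are independent of each other and of the active set. Each has probability at most $q=\gamma\rho\le\eta/(9B)$.

Apply Lemma~\ref{lem:auto} in each block. If the block has an active leaf, require that it be sent to the leaf with address $\mathrm{ad}(g)$. Except with probability $9Bq\le\eta$, we obtain an automorphism $\phi$ of the whole tree that meets these requirements and avoids all blocked pairs.

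Give each node $\phi(v)$ of prototype $\sigma$ the mask that $v$ has in the query. This configuration has positive probability, and the two masked trees agree:
\begin{itemize}
\item If a leaf $v$ retains $(g,\omega_g)$, then $\phi(v)$ has address $\mathrm{ad}(g)$, and both leaves show $\sigma$.
\item If a leaf $v$ retains a channel of another group of the part, then both leaves show $0$, because $(v,\phi(v))$ is not blocked.
\item All entries at inner nodes, and on the channels of other parts, are $0$ in both trees.
\end{itemize}
So the color of the query is seen, and the query succeeds. The four exceptional events have total probability at most $4\eta$. Therefore $\OPT_n\le16\eta=\varepsilon$.
\end{proof}

\subsection{Comparing the two schemes}
The two schemes have different benchmarks, which we write as $\OPT^{\mathrm{sh}}$ and $\OPT^{\mathrm{ind}}$. Our bounds imply that they can be far apart.

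\begin{corollary}\label{cor:sep}
For each $\varepsilon\in(0,1)$ there is $c'_\varepsilon>0$ with the following property. If $n\ge n_\varepsilon$ and $1\le n_1\le c'_\varepsilon\,n\,\Gind/\Gsh$, then some noiseless task on a forest of maximum degree at most $\Delta$ has
\[
\OPT^{\mathrm{ind}}_n\le\varepsilon\quad\text{and}\quad\OPT^{\mathrm{sh}}_{n_1}>1/8 .
\]
\end{corollary}
\begin{proof}
Take the family of Theorem~\ref{thm:lower} for independent masks, with $d=(4\Gind n)^2$. Suppose that every labeling had $\OPT^{\mathrm{sh}}_{n_1}\le1/8$. Theorem~\ref{thm:upper} with $\delta=1/16$ would then give error below $1/4$ from $C\,\Gsh\,n_1\log d$ labels. For small $c'_\varepsilon$ this contradicts Theorem~\ref{thm:lower}(ii).
\end{proof}

\section{Conclusion}
We studied fully expressive GNNs with input dropout, trained to a global minimum of the squared loss. In this model the best per-feature rates can be matched with a number of labels that grows only logarithmically with the number of rates. Message passing multiplies the worst-case cost by $((1+o(1))\log_2\Delta)^L$ for shared masks and by $\Theta((\Delta-1)^{2L})$ for independent masks. Sharing the mask, as in the general model of~\cite{flexidrop}, thus makes the rates much cheaper to learn, although it gives up some of their power.

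The lower bounds use constructed forests and say nothing about typical datasets. We have not treated dropout in hidden layers, networks of limited width, or the computational cost of finding the rates. The optimal dependence on $\delta$ and the exact base of the exponential for shared masks remain open.

\end{document}
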